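\documentclass[10pt]{article}
\usepackage[a4paper,total={16cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\UW}{UW}
\DeclareMathOperator{\KL}{KL}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uapp}{\U^{\mathrm{approval}}}
\newcommand{\Uran}{\U^{\textup{unit-range}}}
\newcommand{\Ubal}{\U^{\mathrm{balanced}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}

\title{Sharp Distortion Bounds and Monotone Rules in Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic voting rule turns rankings of $m$ alternatives into a lottery.
Its distortion is the worst-case factor by which the lottery falls short of the
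best social welfare. Ebadian, Kahng, Peters, and Shah proved that distortion
$2\sqrt m$ is achievable for balanced utilities, a class that contains the
unit-sum, unit-range, and approval utilities. We strengthen this theorem in two
directions.

First, we determine the optimal distortion up to a vanishing additive error. For
balanced, unit-range, and approval utilities, it is
\[
\sqrt{2m}-\tfrac{2\sqrt2}{3}(2m)^{1/4}+\tfrac{7}{18}+O(m^{-1/4}).
\]
For the last two classes, we find its exact value for infinitely many $m$.

Second, we show that the optimal order of distortion is compatible with
monotonicity: ranking an alternative higher never lowers its probability. We
construct an anonymous, neutral, and monotone rule that has distortion
$O(\sqrt m)$ for balanced utilities and is also $O(\log m)$-proportionally fair.
Both bounds are optimal among all rules up to constant factors, although our
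constants for this rule are large.
\end{abstract}

\section{Introduction}

We study how much social welfare a voting rule can secure when agents have
cardinal utilities for $m$ alternatives but submit only rankings. The rule
returns a lottery. It is judged by its \emph{distortion} \cite{PR06}, the largest
possible ratio between the optimal welfare and the welfare of that lottery.

The main theorem of Ebadian, Kahng, Peters, and Shah \cite[Theorem~3.4]{EKPS}
states that their Stable Lottery Rule has distortion at most $2\sqrt m$ for
\emph{balanced} utilities, under which each agent values each alternative at most
$1$ and all alternatives together at least $1$. The accompanying lower bounds are
about $\sqrt m/2$ \cite{BCHLPS,EKPS}. Two questions remain. What is the optimal
distortion? And, as asked at the end of \cite{EKPS}, can such guarantees be
combined with the classical axioms of voting?

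We answer the first question up to an additive $O(m^{-1/4})$ for balanced
utilities, and also for the subclasses of unit-range and approval utilities
(Theorem~\ref{thm:sharp}). For these two subclasses, our upper and lower bounds
coincide infinitely often. For example, the optimal distortion is exactly $3$,
$6$, and $10$ when $m$ is $11$, $35$, and $85$. The upper bound for balanced
utilities also covers unit-sum utilities, but our lower bound does not.

For the second question we consider \emph{monotonicity}, which requires that an
alternative is never harmed by gaining support. Stable lotteries are solutions of
a game that involves all alternatives at once, and they come with no such
guarantee. The best bounds we know of for monotone rules are those of
strategyproof rules, which are monotone \cite{Gib77}. But strategyproofness
forces distortion $\Omega(\sqrt{m\log m})$ for unit-sum utilities \cite{BDG18}
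and $\Omega(m^{2/3})$ for unit-range utilities \cite{FM14}. It also forces an
$\Omega(\sqrt m)$ approximation to proportional fairness, where the unrestricted
optimum is $\Theta(\log m)$ \cite{EKPS}.

We show that monotonicity alone costs at most a constant factor. A single
monotone rule has distortion $O(\sqrt m)$ for balanced utilities and is
$O(\log m)$-proportionally fair (Theorem~\ref{thm:monotone}). It scores each
alternative against an equilibrium computed \emph{without} that alternative. The
main step is to design the equilibrium so that each score is within a constant
factor of the weight the alternative receives when it is present. This rule is
different from the one behind Theorem~\ref{thm:sharp}. We do not obtain the sharp
constant for it, and we do not analyze its running time.
Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
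\toprule
& Distortion (balanced or unit-range) & Proportional fairness\\
\midrule
All rules, previously & between $(\frac12-o(1))\sqrt m$ and $2\sqrt m$ \cite{EKPS}
& $\Theta(\log m)$ \cite{EKPS}\\
Strategyproof rules & $\Omega(m^{2/3})$ \cite{FM14} & $\Omega(\sqrt m)$ \cite{EKPS}\\
\midrule
All rules (Thm.~\ref{thm:sharp})
& $\sqrt{2m}-\frac{2\sqrt2}{3}(2m)^{1/4}+\frac7{18}+O(m^{-1/4})$ & ---\\
Monotone rules (Thm.~\ref{thm:monotone}) & $\Theta(\sqrt m)$ & $\Theta(\log m)$\\
\bottomrule
\end{tabular}
\caption{Best achievable guarantees. The last two rows are new.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Procaccia and Rosenschein \cite{PR06} introduced distortion. For unit-sum
utilities, Boutilier et al.\ \cite{BCHLPS} proved bounds of $\Omega(\sqrt m)$ and
$O(\sqrt m\log^* m)$, and gave a linear program for the best lottery on a given
profile. Ebadian et al.\ \cite{EFLS} simplified this program by treating each
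agent's worst case separately, as we do in Lemma~\ref{lem:reduction}. They also
computed unit-sum distortion bounds numerically for $m\le5$.

Our upper bounds start from a known minimax argument, in which the rule imitates
the adversary's mixed strategy. It underlies the existence of stable lotteries
\cite{CJMW,JMW} and the proportional fairness bound of \cite{EKPS}. Charikar et
al.\ \cite{CLRVW} extended it to general convex activation functions, which Cai
et al.\ \cite{Cai26} applied to metric distortion. Our first bound of $\sqrt{2m}$
is a short application of this method with a piecewise linear function. The
lower-order terms and exact values need an exact analysis of the discrete
problem. Our lower bound uses layered profiles in the spirit of
\cite[Theorems~3.6 and~4.6]{EKPS}, with different layer sizes.

The equilibria of Section~\ref{sec:monotone} are regularized relatives of stable
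lotteries and of Lindahl equilibria with ordinal preferences \cite{NSL}. To turn
scores into probabilities, we borrow the \emph{sink} of budget-balanced mechanism
design \cite{Fal04,NS16}, a random agent who is ignored and receives the surplus.
In our rule, an alternative plays this role.

\section{Preliminaries}

We write $t_+=\max(t,0)$. For a vector $y$ indexed by alternatives and a set $X$,
we write $y(X)=\sum_{a\in X}y(a)$. All constants hidden in asymptotic notation
are absolute.

\paragraph{Voting.}
There are $n$ agents, forming a set $N$, and $m\ge2$ alternatives, forming a set
$A$. A \emph{profile} lists a strict ranking $\succ_i$ for each agent $i$. Let
$h_i(a)$ consist of $a$ and everything that $i$ ranks above $a$. A \emph{voting
rule} maps each profile to a distribution $\xx$ over $A$. It is \emph{anonymous}
if it is invariant under renaming agents, and \emph{neutral} if it commutes with
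renaming alternatives. To \emph{raise} $a$ is to move it upward in some rankings
while preserving every agent's order on $A\setminus\{a\}$. A rule is
\emph{monotone} if raising $a$ never decreases $\xx(a)$.

\paragraph{Utility classes.}
A utility function is a nonzero map $u:A\to\R_{\ge0}$, extended linearly by
$u(y)=\sum_a u(a)y(a)$. It is \emph{consistent} with a ranking if it is
nonincreasing along that ranking. As in \cite{EKPS}:
\begin{itemize}
\item $\Uapp$ contains the utility functions with values in $\{0,1\}$;
\item $\Uran$ contains those with $\max_a u(a)=1$;
\item $\Ubal$ contains those with $\max_a u(a)\le1\le\sum_a u(a)$.
\end{itemize}
Thus $\Uapp\subseteq\Uran\subseteq\Ubal$. Unit-sum utilities, which satisfy
$\sum_a u(a)=1$, are also balanced.

\paragraph{Distortion.}
The utilitarian welfare of $\xx$ is $\UW(\xx)=\sum_i u_i(\xx)$. The distortion
$\D_m(f,\U)$ of a rule $f$ is the supremum of $\max_a\UW(a)/\UW(\xx)$, where
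$\xx$ is the output of $f$. The supremum ranges over all $n$, all profiles, and
all consistent utilities from $\U$. Let $\D^*_m(\U)=\inf_f\D_m(f,\U)$. For the
three classes above, a best lottery for a given profile can be found by linear
programming \cite[Section~2.1]{EKPS}, so a polynomial-time rule attains
$\D^*_m(\U)$.

\paragraph{Proportional fairness.}
A rule is \emph{$\kappa$-proportionally fair} if its output always satisfies
$\frac1n\sum_i u_i(a)/u_i(\xx)\le\kappa$ for all $a\in A$ and all consistent
utilities. No normalization is assumed here.

\medskip
We use Brouwer's fixed point theorem and the following form of the minimax
theorem.

\begin{theorem}[\cite{Sion}]\label{thm:minimax}
Let $X$ be a nonempty compact convex subset of a Euclidean space. Let
$G:X\times X\to\R$ be continuous, convex in its first argument, and concave in
its second. Then $\min_w\max_z G(w,z)=\max_z\min_w G(w,z)$.
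\end{theorem}

\section{Distortion}

This section proves our first main result.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $m$, we have $\D^*_m(\Ubal)\le\sqrt{2m}$.
\item[(b)] For each $\U\in\{\Uapp,\Uran,\Ubal\}$,
\[
\D^*_m(\U)=\sqrt{2m}-\tfrac{2\sqrt2}{3}(2m)^{1/4}+\tfrac7{18}+O(m^{-1/4}).
\]
\item[(c)] If $m=L(L+1)(L+2)(3L+5)/24$ for an integer $L\ge2$, then
\[
\D^*_m(\Uapp)=\D^*_m(\Uran)=L(L+1)/2.
\]
\end{enumerate}
\end{theorem}

\subsection{Reduction to a Single Agent}

We consider lotteries in which every alternative has base weight $1$, and an
extra budget $B>0$ is distributed according to a vector in
$X_B=\{w\in\R^A_{\ge0}:w(A)=B\}$. Fix one of our three classes $\U$ and a number
$T>0$. For a ranking $\succ$, define
\[
\pi_\succ(a,w)=\max_{u}\Big[T\,u(a)-\sum_{b\in A}u(b)\,(1+w(b))\Big],
\]
where $u$ ranges over the members of $\U$ that are consistent with $\succ$.

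\begin{lemma}\label{lem:reduction}
Suppose that $\sum_a w(a)\pi_\succ(a,w)\le0$ for every ranking $\succ$ and every
$w\in X_B$. Then $\D^*_m(\U)\le(m+B)/T$.
\end{lemma}

\begin{proof}
Fix a profile, and let $G(w,z)=\sum_i\sum_a z(a)\pi_{\succ_i}(a,w)$ on
$X_B\times X_B$. This function is continuous, convex in $w$, and linear in $z$.
By assumption, $G(z,z)\le0$ for all $z$. By Theorem~\ref{thm:minimax}, some $w$
satisfies $G(w,z)\le0$ for all $z$, so $\sum_i\pi_{\succ_i}(a,w)\le0$ for all
$a$. Put $\xx(b)=(1+w(b))/(m+B)$. Then $T\UW(a)\le(m+B)\UW(\xx)$ for all $a$ and
all consistent utilities from $\U$.
\end{proof}

When applying the lemma, we label the ranking $a_1\succ\dots\succ a_m$ and write
\[
w_j=w(a_j),\qquad W_j=w_1+\dots+w_j,\qquad W_0=0,\qquad \pi_j=\pi_\succ(a_j,w).
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
A consistent balanced $u$ satisfies $\sum_b u(b)\ge1$, $u(w)\ge u(a_j)W_j$, and
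$u(a_j)\le1$. Hence $\pi_j\le(T-W_j)_+-1$, and
\[
\sum_j w_j\pi_j\le\int_0^\infty(T-t)_+\,dt-B=\frac{T^2}{2}-B.
\]
Apply Lemma~\ref{lem:reduction} with $B=m$ and $T=\sqrt{2m}$.
\end{proof}

\subsection{The Discrete Problem}

The proof above replaces a sum by an integral, and it counts only one unit of
base weight. The first step is wasteful when the $w_j$ are large, and the second
when they are small. We now solve this trade-off exactly. For $\lambda\ge0$, let
\[
\delta(\lambda)=\sum_{\ell=0}^\infty(\lambda-\ell)_+,\qquad
E(\lambda)=\frac12\sum_{\ell=0}^\infty(\lambda-\ell)_+^2 .
\]
The function $\delta$ is an increasing bijection of $[0,\infty)$, and
$E'=\delta$. Write $\lambda_d=\delta^{-1}(d)$ and define
\begin{equation}\label{eq:M}
M(d)=\frac{d^2}{2}+d(\lambda_d+1)-E(\lambda_d)=\int_0^d(t+\lambda_t+1)\,dt .
\end{equation}
Let $d_m$ be the unique solution of $M(d_m)=m$. We will show that the optimal
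distortion is $d_m+O(m^{-1/4})$.

\begin{lemma}\label{lem:dm}
We have $d_m=\sqrt{2m}-\frac{2\sqrt2}{3}(2m)^{1/4}+\frac7{18}+O(m^{-1/4})$. For
$m$ and $L$ as in Theorem~\ref{thm:sharp}(c), we have $d_m=L(L+1)/2$ and
$\lambda_{d_m}=L$.
\end{lemma}

\begin{proof}
The second claim follows by substituting $\delta(L)=L(L+1)/2$ and
$E(L)=L(L+1)(2L+1)/12$ into \eqref{eq:M}.

The function $\delta$ is linear between consecutive integers, so
$\delta(\lambda)=\frac12(\lambda+\frac12)^2+O(1)$. Thus
$\lambda_t=\sqrt{2t}-\frac12+O(t^{-1/2})$. With $c=2\sqrt2/3$ and $d=d_m$,
integration gives $2m=d^2+2cd^{3/2}+d+O(\sqrt d)$, and hence
\[
\sqrt{2m}=d+c\sqrt d+\frac{1-c^2}{2}+O(d^{-1/2}).
\]
In particular, $\sqrt d=(2m)^{1/4}-c/2+O(m^{-1/4})$. Substituting this into the
display proves the first claim, since $c^2-\frac12=\frac7{18}$.
\end{proof}

The upper and lower bounds both use the following identity. Let
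$y_0,y_1,\ldots\ge0$ be a finitely supported sequence with sum $\delta(\lambda)$.
Writing $\ell=\lambda-(\lambda-\ell)_++(\ell-\lambda)_+$ and completing the
square gives
\begin{equation}\label{eq:square}
\sum_\ell\big(\tfrac12y_\ell^2+\ell y_\ell\big)
=\lambda\delta(\lambda)-E(\lambda)+R_\lambda(y),
\end{equation}
where
\[
R_\lambda(y)=\sum_\ell\Big[\tfrac12\big(y_\ell-(\lambda-\ell)_+\big)^2
+(\ell-\lambda)_+\,y_\ell\Big]\ge0 .
\]

For the upper bounds, we fix the parameters
\begin{equation}\label{eq:parameters}
d=d_m,\quad \lambda=\lambda_d,\quad \Lambda=\lambda+1,\quad
T=\delta(\Lambda)=d+\Lambda,\quad B_0=\frac{d^2}{2}+E(\lambda).
\end{equation}
By \eqref{eq:M}, they satisfy $m+B_0=dT$.

\begin{lemma}\label{lem:packing}
Let $w_1,\dots,w_r\ge0$ have partial sums $W_j$. Let $J\in\{0,\dots,r\}$ be the
largest index with $J+W_J\le T$. Define $y_\ell=1+w_{\ell+1}$ for $0\le\ell<J$,
$y_J=T-J-W_J$, and $y_\ell=0$ for $\ell>J$. Then
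\[
\sum_{j=1}^r w_j\,(T-j-W_j)_+=B_0-R_\Lambda(y)\le B_0 .
\]
\end{lemma}

\begin{proof}
The $y_\ell$ sum to $T$, and $T-j-W_j=\sum_{\ell\ge j}y_\ell$ for $j\le J$. So
the left-hand side equals
\[
\sum_{\ell<\ell'}(y_\ell-1)y_{\ell'}
=\frac{T^2}{2}-\sum_\ell\big(\tfrac12y_\ell^2+\ell y_\ell\big)
=\frac{T^2}{2}-\Lambda T+E(\Lambda)-R_\Lambda(y),
\]
by \eqref{eq:square}. Now use $E(\Lambda)=\Lambda^2/2+E(\lambda)$ and
$T-\Lambda=d$.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:range}
For every $m\ge11$, we have $\D^*_m(\Uran)\le d_m$.
\end{theorem}

\begin{proof}
Since $m\ge11$, we have $d\ge3$ and $\lambda\ge2$. Thus $d^2/2\ge d+1$ and
$E(\lambda)\ge\lambda^2/2\ge\lambda$, which gives $B_0\ge T$.

We verify the hypothesis of Lemma~\ref{lem:reduction} for $B=B_0$. A consistent
unit-range utility has $u(a_1)=1$. Therefore $\pi_1\le T-(1+w_1)$, and
\[
\pi_j\le\Big(T-\sum_{\ell=2}^j(1+w_\ell)\Big)_+-(1+w_1)\qquad\text{for }j\ge2.
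\]
Applying Lemma~\ref{lem:packing} to the sequence $w_2,\dots,w_m$, we get
\[
\sum_j w_j\pi_j\le w_1T+B_0-B_0(1+w_1)=w_1(T-B_0)\le0 .
\]
Hence the optimal distortion is at most $(m+B_0)/T=d$.
\end{proof}

An agent with balanced utilities need not value her top choice at $1$. We show
that this freedom helps the adversary only by a vanishing amount.

\begin{theorem}\label{thm:balanced}
$\D^*_m(\Ubal)\le d_m+O(m^{-1/4})$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large. The parameters \eqref{eq:parameters} satisfy
\[
T=\Lambda^2/2+O(\Lambda),\qquad m=\Theta(\Lambda^4),\qquad B_0=m-O(\Lambda^3).
\]
Let $B\ge B_0$ and $w\in X_B$. We claim that
\begin{equation}\label{eq:goal}
\sum_j w_j(\pi_j+1)\le B_0+C\Lambda
\end{equation}
for an absolute constant $C>0$ that does not depend on $B$. This suffices: we can
then apply Lemma~\ref{lem:reduction} with $B=B_0+C\Lambda$ and obtain distortion
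at most $d+C\Lambda/T=d+O(m^{-1/4})$.

\emph{Bounding $\pi_j$.} Let $\theta=\min_{1\le r\le m}W_r/r$, and let $u$ be
consistent and balanced. Summation by parts gives
$u(w)\ge\theta\sum_b u(b)\ge\theta$. We also have $u(w)\ge u(a_j)W_j$ and
$\sum_b u(b)\ge j\,u(a_j)$. Consequently,
\[
\pi_j\le(T-j-W_j)_+\ \text{ for all }j,\qquad
\pi_j\le-1-\theta\,(1-T/W_j)\ \text{ if }W_j>T .
\]
We use the first bound when $W_j\le T$; these indices have total weight at most
$T$. We use the second bound for the other indices. Since $1-T/t$ is increasing,
\[
\sum_{j:W_j>T}w_j\Big(1-\frac{T}{W_j}\Big)\ge
I:=\int_T^{B_0}\Big(1-\frac Tt\Big)\,dt=m\,(1-O(1/\Lambda)).
\]
With $J$, $y$, and $R=R_\Lambda(y)$ as in Lemma~\ref{lem:packing}, we obtain
\[
\sum_j w_j(\pi_j+1)\le B_0-R+T-\theta I .
\]
It remains to show that $R+\theta I\ge T-O(\Lambda)$.

\emph{Recovering the term $T$.} If $R\ge T$, we are done. If $w_1<1$, then
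$y_0<2$, so $R\ge\frac12(\Lambda-2)^2=T-O(\Lambda)$ and we are again done.

Suppose that $R<T$ and $w_1\ge1$. Since $y_\ell\ge1$ for $\ell<J$, we have
$\sum_{\ell<J}(\ell-\Lambda)_+<T$, and so $J=O(\Lambda)$. Also
$y_J\le\Lambda+\sqrt{2T}=O(\Lambda)$. Hence $W_J=T-J-y_J=T-O(\Lambda)$; in
particular, $J\ge1$. For $r\ge J$, we have $W_r/r\ge W_J/m$. For $1\le r<J$, we
have $W_r/r\ge1/J\ge T/m\ge W_J/m$, because $m$ is large. Thus
$\theta\ge W_J/m$, and $\theta I\ge T-O(\Lambda)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:layers}
Let $g_0,\dots,g_{L-1}$ be positive integers with sum $k$, and let
\[
\widehat M=\frac{k^2}{2}+k+\sum_\ell\big(\tfrac12g_\ell^2+\ell g_\ell\big),
\qquad \varepsilon=\frac{\widehat M-m}{k}.
\]
If $0\le\varepsilon<g_0$, then $\D^*_m(\Uapp)\ge k-\varepsilon$.
\end{lemma}

\begin{proof}
Put $k_j=\sum_{\ell\ge j}g_\ell$, so that $k_0=k$ and
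$\widehat M=\sum_j g_jk_j+\sum_j k_j$. Partition $A$ into layers
$F,A_0,\dots,A_{L-1}$ with $|A_j|=k_j$ and
\[
|F|=m-\sum_j k_j=\sum_j g_jk_j-\varepsilon k>0 .
\]
Create one agent for each tuple in $F\times A_0\times\dots\times A_{L-1}$. She
ranks the entries of her tuple first, in this order, and then the other
alternatives arbitrarily.

Let $\xx$ be a lottery with finite distortion $D$ on this profile. Write
$t=\xx(F)/|F|$ and $t_j=\xx(A_j)/k_j$. Fix $j$, and choose $a\in A_j$ with
$\xx(a)\le t_j$. Let each agent whose tuple contains $a$ approve exactly
$h_i(a)$, and let all other agents approve only their top choice. Then
$\UW(a)/n=1/k_j$, while $\UW(\xx)/n\le t+(t_0+\dots+t_j)/k_j$. Therefore
\[
1/D\le k_jt+t_0+\dots+t_j\qquad\text{for }j=0,\dots,L-1 .
\]
Multiply the inequality for $j=0$ by $g_0-\varepsilon$, multiply the one for each
$j\ge1$ by $g_j$, and add. This gives
$(k-\varepsilon)/D\le|F|\,t+\sum_j k_jt_j=1$.
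\end{proof}

\begin{theorem}\label{thm:lower}
We have $\D^*_m(\Uapp)\ge d_m-O(m^{-1/4})$. If $\lambda_{d_m}$ is an integer,
then $\D^*_m(\Uapp)\ge d_m$.
\end{theorem}

\begin{proof}
Let $k=\lceil d_m\rceil$. The numbers $(\lambda_k-\ell)_+$ have the integer sum
$k$, so we can round each of them up or down while preserving the sum. Call the
results $g_\ell$, and discard the trailing zeros. By \eqref{eq:M} and
\eqref{eq:square}, we have $\widehat M=M(k)+R_{\lambda_k}(g)$, and the rounding
ensures that $R_{\lambda_k}(g)\le(\lambda_k+1)/2$. The integral in \eqref{eq:M}
gives $0\le M(k)-m\le(k-d_m)(k+\lambda_k+1)$. Hence
\[
0\le\varepsilon\le k-d_m+\frac{3(\lambda_k+1)}{2k}=k-d_m+O(m^{-1/4}).
\]
For large $m$ this is less than $g_0$, and Lemma~\ref{lem:layers} proves the
first claim. If $\lambda_{d_m}$ is an integer, then $k=d_m$ and no rounding
occurs, so $\varepsilon=0$.
\end{proof}

Since the three utility classes are nested, parts (b) and (c) of
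Theorem~\ref{thm:sharp} follow from Lemma~\ref{lem:dm} and
Theorems~\ref{thm:range}, \ref{thm:balanced}, and~\ref{thm:lower}.

\section{Monotonicity}\label{sec:monotone}

So far, we have treated each profile in isolation. Monotonicity links the
outcomes on different profiles, so it requires a different construction.

\begin{theorem}\label{thm:monotone}
There is an anonymous, neutral, and monotone voting rule that has distortion
$O(\sqrt m)$ on $\Ubal$ and is $O(\log m)$-proportionally fair.
\end{theorem}

Both orders are optimal even without the axioms, by Theorem~\ref{thm:sharp} and
\cite[Theorem~4.6]{EKPS}. We first define equilibrium weights that have the
required guarantees. We then approximate them by monotone scores, and finally
turn the scores into a lottery.

\subsection{Equilibrium Weights}

For $t,v\ge0$, define
\[
\psi(t)=\begin{cases}t-\frac13t^{3/2}&\text{if }t\le1,\\[2pt]
\frac16+\frac t2&\text{if }t\ge1,\end{cases}
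\qquad \hat\psi(t)=\min(\psi(t),3),\qquad \rho(v)=\int_0^1e^{-\tau v}\,d\tau .
\]
Note that $\rho(v)\ge e^{-v}$ and $v\rho(v)=1-e^{-v}$. The function $\psi$ is
increasing and concave, with
\begin{equation}\label{eq:psi}
\psi'(t)=1-\tfrac12\min(1,\sqrt t),\qquad
t\psi'(t)\le\psi(t)\le t\big(1-\tfrac13\min(1,\sqrt t)\big).
\end{equation}

Fix a profile and a finite nonempty set $S$ of positive numbers, called
\emph{scales}. We write $\sum_{i,s}$ for a sum over $N\times S$. For
$y\in\R^A_{\ge0}$ and $a\in A$, let
\[
p_{is}(a,y)=\exp\Big(-\sum_{b\succ_i a}\psi(sy(b))\Big),\qquad
V_a(y)=\frac1n\sum_{i,s}s\,\psi'(sy(a))\,\rho\big(\psi(sy(a))\big)\,p_{is}(a,y).
\]
Informally, $p_{is}(a,y)$ is the budget that agent $i$ has left at scale $s$ when
she reaches $a$ in her ranking, and $V_a(y)$ is the total offer for more weight
on $a$.

\begin{definition}
An \emph{equilibrium on $C\subseteq A$} is a vector $y\in\R^A_{\ge0}$ that
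vanishes outside $C$ and satisfies $V_a(y)\le1$ for all $a\in C$, with equality
whenever $y(a)>0$.
\end{definition}

\begin{lemma}\label{lem:exists}
Every $C\subseteq A$ has an equilibrium. Every equilibrium $y$ on $C$ satisfies
$y(A)\le|S|$ and
\begin{equation}\label{eq:stable}
\frac1n\sum_{i,s}s\,e^{-s\,y(h_i(a))}\le2\qquad\text{for all }a\in C .
\end{equation}
\end{lemma}

\begin{proof}
For every $y\ge0$, the inequality $t\psi'(t)\le\psi(t)$ gives
\begin{equation}\label{eq:spend}
y(a)V_a(y)\le\frac1n\sum_{i,s}\big(1-e^{-\psi(sy(a))}\big)\,p_{is}(a,y).
\end{equation}
For fixed $i$ and $s$, the summands telescope along $\succ_i$ to a total of at
most $1$. Hence $\sum_a y(a)V_a(y)\le|S|$. For an equilibrium, this says that
$y(A)\le|S|$. Inequality \eqref{eq:stable} follows from $V_a(y)\le1$, using
$\psi'\ge\frac12$, $\rho(v)\ge e^{-v}$, and $\psi(t)\le t$.

For existence, consider the continuous map on $[0,|S|+1]^C$ that replaces each
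$y(a)$ by the point of $[0,|S|+1]$ nearest to $y(a)+V_a(y)-1$. By Brouwer's
theorem, it has a fixed point $y$. At this point, $y(a)>0$ implies $V_a(y)\ge1$,
so $y(A)\le\sum_a y(a)V_a(y)\le|S|$. No coordinate is therefore at the upper
boundary, and so $V_a(y)\le1$ for all $a\in C$.
\end{proof}

To compare equilibria, we use the divergence $\KL(p,q)=p\ln(p/q)-p+q\ge0$,
defined for $p,q>0$. Its asymmetry is measured by the function
\[
\Gamma(z)=(1+z)\ln(1/z)-2(1-z)\ \text{ for }0<z\le1,\qquad
\Gamma(z)=0\ \text{ for }z>1 .
\]
Indeed, $\KL(q,p)-\KL(p,q)=q\,\Gamma(p/q)$ whenever $p\le q$. We have
\begin{equation}\label{eq:Gamma}
\Gamma(z)\ge\tfrac16(1-z)_+^3\qquad\text{and}\qquad\Gamma(z)\ge\ln(1/z)-2 .
\end{equation}
The first bound holds because $\Gamma(1)=\Gamma'(1)=0$ and
$\Gamma''(z)=(1-z)/z^2\ge1-z$ on $(0,1]$. The second is immediate. The next lemma
concerns one agent at one scale.

\begin{lemma}\label{lem:agent}
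Let $v,v'\in\R^m_{\ge0}$. Put $p_j=e^{-(v_1+\dots+v_{j-1})}$,
$q_j=e^{-(v'_1+\dots+v'_{j-1})}$, and
\[
Q_j=(v_j-v'_j)\big(q_j\rho(v'_j)-p_j\rho(v_j)\big).
\]
\begin{enumerate}
\item[(a)] If $v\ne v'$, then $\sum_\ell Q_\ell>0$.
\item[(b)] If $v'_j=0$, then
$\sum_{\ell\ne j}Q_\ell\ge q_j\Gamma(p_j/q_j)+(1-e^{-v_j})p_j-\min(v_j,3)\,q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell$, and let $p(\tau)=p_\ell e^{-\tau v_\ell}$ and
$q(\tau)=q_\ell e^{-\tau v'_\ell}$. Differentiation gives
\[
(v_\ell-v'_\ell)(q-p)-\frac{d}{d\tau}\KL(p,q)=v_\ell\KL(p,q)\ge0 .
\]
Integrating over $\tau\in[0,1]$, we obtain
\begin{equation}\label{eq:step}
Q_\ell\ge\KL(p_{\ell+1},q_{\ell+1})-\KL(p_\ell,q_\ell).
\end{equation}
Exchanging $v$ and $v'$ does not change $Q_\ell$, so \eqref{eq:step} also holds
with the arguments of $\KL$ reversed. Since $p_1=q_1=1$, telescoping shows that
for $1\le j\le m+1$,
\begin{equation}\label{eq:telescoping}
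\sum_{\ell<j}Q_\ell\ge\max\{\KL(p_j,q_j),\KL(q_j,p_j)\},\quad
\sum_{\ell\ge j}Q_\ell\ge-\min\{\KL(p_j,q_j),\KL(q_j,p_j)\}.
\end{equation}

For (a), choose $j$ with $p_j\ne q_j$. By \eqref{eq:Gamma}, the two divergences
differ, so the two bounds in \eqref{eq:telescoping} have a positive sum.

For (b), write $p=p_j$, $q=q_j$, and $\alpha=1-e^{-v_j}$. Use the first bound in
\eqref{eq:telescoping} at $j$ and the second at $j+1$. This gives
\[
\sum_{\ell\ne j}Q_\ell\ge q\,\Gamma(p/q)+Z,\qquad\text{where }
Z=\KL(p,q)-\KL(pe^{-v_j},q).
\]
By \eqref{eq:step}, $Z\ge-Q_j=\alpha p-v_jq$. Moreover, $z\ln z-2z\ge-e$ for all
$z>0$, so
\[
Z=\alpha\big(p\ln(p/q)-p\big)+pv_je^{-v_j}\ge\alpha p-3q.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Each $C\subseteq A$ has a unique equilibrium $y^C$, which depends only on the
rankings restricted to $C$. Moreover, let $a\in C$, and put $t_s=sy^C(a)$,
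$p_{is}=p_{is}(a,y^C)$, and $q_{is}=p_{is}(a,y^{C\setminus\{a\}})$. Then
\begin{equation}\label{eq:key}
\sum_{i,s}\Big[q_{is}\Gamma(p_{is}/q_{is})+\big(1-e^{-\psi(t_s)}\big)p_{is}
-\hat\psi(t_s)\,q_{is}\Big]\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ and $y'$ be equilibria on sets $C$ and $C'$. For each $i$ and $s$, list
the numbers $v_s(b)=\psi(sy(b))$ and $v'_s(b)=\psi(sy'(b))$ in the order
$\succ_i$. Let $Q_{is}(b)$ be the term of Lemma~\ref{lem:agent} that belongs to
$b$. By concavity,
\[
s\psi'(sy(b))\,\big(y(b)-y'(b)\big)\le v_s(b)-v'_s(b)
\le s\psi'(sy'(b))\,\big(y(b)-y'(b)\big).
\]
It follows that
\[
\frac1n\sum_{i,s}Q_{is}(b)\le\big(y(b)-y'(b)\big)\big(V_b(y')-V_b(y)\big).
\]
For $b\in C\cap C'$, the right-hand side is at most $0$: if $y(b)>y'(b)$, then
$V_b(y)=1\ge V_b(y')$, and the opposite case is symmetric. For
$b\notin C\cup C'$, it is $0$.

If $C'=C$, we sum over all $b$, and Lemma~\ref{lem:agent}(a) shows that $y=y'$.
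The equilibrium conditions on $C$ involve only the rankings restricted to $C$,
which proves the first claim. If $C'=C\setminus\{a\}$, we sum over $b\ne a$, and
Lemma~\ref{lem:agent}(b) gives \eqref{eq:key}.
\end{proof}

\subsection{Leave-One-Out Scores}

\begin{definition}
For $a\in C\subseteq A$, the \emph{score} of $a$ in $C$ is
\[
g^C(a)=\max\{\eta\ge0:\Phi(\eta)\ge\eta\},\qquad\text{where }
\Phi(\eta)=\frac1n\sum_{i,s}\hat\psi(s\eta)\,p_{is}(a,y^{C\setminus\{a\}}).
\]
\end{definition}

The function $\Phi$ is continuous, concave, and bounded, with $\Phi(0)=0$. So the
maximum exists, and $\Phi(\eta)\ge\eta$ holds exactly on $[0,g^C(a)]$. Raising
$a$ leaves $y^{C\setminus\{a\}}$ unchanged and can only increase $\Phi$.
Therefore \emph{raising $a$ never decreases $g^C(a)$}.

We now show that the scores approximate the equilibrium weights. The following
inequality is where the term $t^{3/2}$ in $\psi$ is needed.

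\begin{lemma}\label{lem:scalar}
There are absolute constants $\mu>0$ and $K\ge1$ such that, for all $t,z>0$,
\[
\frac{\hat\psi(Kt)}{K}<\gamma\alpha z+\mu\big[\Gamma(z)+\alpha z-\hat\psi(t)\big],
\qquad\text{where }\alpha=1-e^{-\psi(t)},\quad\gamma=\frac{t\psi'(t)}{\psi(t)} .
\]
\end{lemma}

\begin{proof}
Let $\mu=e^{-6}/10$, and call the right-hand side $G$. By \eqref{eq:psi},
$\frac12\le\psi'(t)\le\gamma\le1$. We prove two lower bounds on $G$.

First, $G\ge\mu\alpha$ always holds. If $z\le e^{-6}$, then $\Gamma(z)\ge4$ by
\eqref{eq:Gamma}, so $G\ge\mu$. If $z>e^{-6}$, then
$\gamma\alpha z\ge5\mu\alpha$. In this case the bound follows from
$\hat\psi(t)\le4\alpha$, which holds since $\min(v,3)\le4(1-e^{-v})$ for all
$v\ge0$.

Second, suppose that $t\le1$, and put $\beta=(\gamma+\mu)\alpha$. We have
$\gamma=1-O(\sqrt t)$ and $\alpha=t-O(t^{3/2})$, so
$\beta=(1+\mu)t-O(t^{3/2})$. By \eqref{eq:Gamma},
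\[
\mu\Gamma(z)+\beta z\ge\beta+\min_{\xi\ge0}\Big(\frac{\mu\xi^3}{6}-\beta\xi\Big)
=\beta-\frac23\sqrt{\frac2\mu}\;\beta^{3/2}.
\]
Subtracting $\mu\hat\psi(t)\le\mu t$, we get $G\ge t(1-c_0\sqrt t)$ for an
absolute constant $c_0\ge1$.

Now let $t_0=1/(16c_0^2)$ and $\alpha_0=1-e^{-\psi(t_0)}$, and choose
$K>\max\{16c_0^2,\,3/(\mu\alpha_0)\}$. If $t\ge t_0$, then
$\hat\psi(Kt)/K\le3/K<\mu\alpha_0\le G$. If $t<t_0$, then
$c_0\sqrt t<\frac13\min(1,\sqrt{Kt})$, so \eqref{eq:psi} gives
$\hat\psi(Kt)/K<t(1-c_0\sqrt t)\le G$.
\end{proof}

\begin{theorem}\label{thm:scores}
For every profile, every set of scales, and all $a\in C\subseteq A$,
\[
y^C(a)\le g^C(a)\le K\,y^C(a).
\]
\end{theorem}

\begin{proof}
Write $y=y^C$, and use the notation of Lemma~\ref{lem:compare}. By
\eqref{eq:spend}, \eqref{eq:key}, and $\Gamma\ge0$, we have
$y(a)=y(a)V_a(y)\le\Phi(y(a))$. This proves the lower bound.

For the upper bound, suppose first that $y(a)>0$. Apply Lemma~\ref{lem:scalar}
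with $t=t_s$ and $z=p_{is}/q_{is}$, multiply by $q_{is}/n$, and sum over $i$ and
$s$. The terms $\gamma\alpha z$ contribute exactly $y(a)V_a(y)=y(a)$. By
\eqref{eq:key}, the bracketed terms contribute at most $0$. Thus
$\Phi(Ky(a))<Ky(a)$, and so $g^C(a)<Ky(a)$.

If $y(a)=0$, then \eqref{eq:key} and \eqref{eq:Gamma} force $q_{is}\le p_{is}$
for all $i$ and $s$. Since $\hat\psi(t)<t$ for $t>0$, we get
$\Phi(\eta)<\eta V_a(y)\le\eta$ for all $\eta>0$. Hence $g^C(a)=0$.
\end{proof}

\subsection{The Leave-One-Out Rule}

Dividing the scores by their sum need not preserve monotonicity, because raising
$a$ also changes the other scores. We divide by a fixed number instead, and give
the unused probability to a sink.

\begin{definition}[Leave-One-Out Rule, $f_S$]
Draw a \emph{sink} $c\in A$ uniformly at random. Select each $a\ne c$ with
probability $g^{A\setminus\{c\}}(a)/(2K|S|)$, and select $c$ with the remaining
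probability.
\end{definition}

By Lemma~\ref{lem:exists} and Theorem~\ref{thm:scores}, the scores sum to at most
$K|S|$. So the rule is well defined, and it selects the sink with probability at
least $\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $S_1=\{\sqrt m\}$ and $S_2=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$. Our rule
is $\frac12f_{S_1}+\frac12f_{S_2}$. Mixing preserves the three axioms, and each
agent receives at least half of her utility from either component. It thus
suffices to prove the axioms for every $f_S$, the distortion bound for $f_{S_1}$,
and the fairness bound for $f_{S_2}$.

\emph{Axioms.} Anonymity and neutrality follow from the uniqueness of equilibria.
Suppose that $a$ is raised, and condition on the sink $c$. If $c\ne a$, the score
$g^{A\setminus\{c\}}(a)$ does not decrease. If $c=a$, all scores depend only on
the rankings restricted to $A\setminus\{a\}$, so the conditional lottery does not
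change. Hence $f_S$ is monotone.

\emph{A common estimate.} Let $\xx$ be the output of $f_S$, and fix $a\in A$. Put
\[
\bar y=\frac1{m-1}\sum_{c\ne a}y^{A\setminus\{c\}},\qquad Y_i=\bar y(h_i(a)).
\]
Theorem~\ref{thm:scores} and $(m-1)/m\ge\frac12$ give the first inequality below.
The second follows from \eqref{eq:stable} and the convexity of the exponential.
\begin{equation}\label{eq:common}
\xx(b)\ge\frac1{2m}+\frac{\bar y(b)}{4K|S|}\ \text{ for all }b\in A,\qquad
\frac1n\sum_{i,s}s\,e^{-sY_i}\le2 .
\end{equation}

\emph{Distortion.} Let $S=S_1$ and $s=\sqrt m$. For consistent balanced
utilities,
\[
u_i(a)\le u_i(a)\big(sY_i+e^{-sY_i}\big)\le s\,u_i(\bar y)+e^{-sY_i}.
\]
Sum over $i$, and use \eqref{eq:common} together with $\sum_b u_i(b)\ge1$. This
gives
\[
\UW(a)\le\sqrt m\,\UW(\bar y)+\frac{2n}{\sqrt m}
\le4K\sqrt m\,\Big(\frac{\UW(\bar y)}{4K}+\frac n{2m}\Big)
\le4K\sqrt m\,\UW(\xx).
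\]

\emph{Proportional fairness.} Let $S=S_2$. We claim that for all $Y\ge0$,
\[
\frac1{Y+1/m}\le1+2e\sum_{s\in S}s\,e^{-sY}.
\]
This is clear if $Y\ge1$. Otherwise, take the largest $s\in S$ with $sY\le1$.
Either $s\ge m$ or $2sY>1$, so $1/(Y+1/m)\le2s\le2e\cdot se^{-sY}$, as claimed.

Every consistent utility function satisfies $u_i(\xx)\ge u_i(a)\,\xx(h_i(a))$. By
\eqref{eq:common}, we have $\xx(h_i(a))\ge(Y_i+1/m)/(4K|S|)$. Therefore
\[
\frac1n\sum_i\frac{u_i(a)}{u_i(\xx)}
\le\frac{4K|S|}{n}\sum_i\frac1{Y_i+1/m}
\le4K|S|\,(1+4e)=O(\log m).\qedhere
\]
\end{proof}

A $\kappa$-proportionally fair rule has Nash welfare distortion at most $\kappa$
and lies in the universal $\kappa$-core \cite[Section~2.4]{EKPS}. So our monotone
rule also gives $O(\log m)$-approximations for these two criteria.

\section{Discussion}

For balanced, unit-range, and approval utilities, we have determined the optimal
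distortion up to an additive $O(m^{-1/4})$. Our exact values cover an infinite
sequence of $m$ for the last two classes. We do not know a formula for every $m$,
or whether the values in Theorem~\ref{thm:sharp}(c) remain exact for balanced
utilities.

We have also shown that monotonicity, unlike strategyproofness, preserves the
optimal orders of distortion and proportional fairness. The constant $K$ from our
proof is very large, and we have not tried to optimize it. Can a monotone rule
achieve distortion $(1+o(1))\sqrt{2m}$ for balanced utilities? Like the Stable
Lottery Rule, our monotone rule gives positive probability to Pareto-dominated
alternatives. It would be interesting to know whether this can be avoided, and
whether distortion $O(\sqrt m)$ is compatible with the participation axiom.

\begin{thebibliography}{99}\small

\bibitem{BDG18}
U.~Bhaskar, V.~Dani, and A.~Ghosh.
Truthful and near-optimal mechanisms for welfare maximization in multi-winner
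elections. In \emph{AAAI}, 2018.

\bibitem{BCHLPS}
C.~Boutilier, I.~Caragiannis, S.~Haber, T.~Lu, A.~D. Procaccia, and O.~Sheffet.
Optimal social choice functions: A utilitarian view.
\emph{Artificial Intelligence}, 227, 2015.

\bibitem{Cai26}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye.
Stable voting rules on the edge of optimal metric distortion.
arXiv:2609.08259, 2026.

\bibitem{CLRVW}
M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang.
Six candidates suffice to win a voter majority. In \emph{STOC}, 2025.

\bibitem{CJMW}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
Group fairness in committee selection.
\emph{ACM Transactions on Economics and Computation}, 2020.

\bibitem{EFLS}
S.~Ebadian, A.~Filos-Ratsikas, M.~Latifian, and N.~Shah.
Computational aspects of distortion. arXiv:2611.05257, 2026.

\bibitem{EKPS}
S.~Ebadian, A.~Kahng, D.~Peters, and N.~Shah.
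Optimized distortion and proportional fairness in voting.
\emph{ACM Transactions on Economics and Computation}, 2024. arXiv:2205.15760v3.

\bibitem{Fal04}
B.~Faltings.
A budget-balanced, incentive-compatible scheme for social choice.
In \emph{Agent-Mediated Electronic Commerce VI}, 2004.

\bibitem{FM14}
A.~Filos-Ratsikas and P.~B. Miltersen.
Truthful approximations to range voting. In \emph{WINE}, 2014.

\bibitem{Gib77}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45(3), 1977.

\bibitem{JMW}
Z.~Jiang, K.~Munagala, and K.~Wang.
Approximately stable committee selection. In \emph{STOC}, 2020.

\bibitem{NS16}
S.~Nath and T.~Sandholm.
Efficiency and budget balance in general quasi-linear domains.
arXiv:1610.01443, 2016.

\bibitem{NSL}
T.~Nguyen, H.~Song, and Y.-S. Lin.
A few good choices. arXiv:2506.22133, 2025.

\bibitem{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
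The distortion of cardinal preferences in voting.
In \emph{Cooperative Information Agents X}, 2006.

\bibitem{Sion}
M.~Sion.
On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\end{thebibliography}
\end{document}
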